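\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Done}{\mathrm{Done}}
\newcommand{\Lit}{\mathrm{Lit}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\pf}[1]{\medskip\noindent{\em Proof of #1}\par\nopagebreak}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\title{On the PSPACE-Hardness of Multistage Wyner-Ziv Source Coding with Degraded Side Informations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multistage Wyner-Ziv coding with degraded side informations has a single-letter rate-distortion region. We study the cost of evaluating and of achieving this region when the finite source alphabet and the number of stages are part of the input, and each stage has its own distortion measure. Approximate membership in the region is shown to be PSPACE-complete. The minimum sum-rate, which is the Heegard-Berger function, is PSPACE-hard to approximate within \emph{any} constant factor. Unless $\mathrm{PSPACE}=\mathrm{AM}$, decoders of size polynomial in the problem description and the inverse accuracy cannot stay within any constant factor of this rate for all sources, even with an unrestricted encoder. Conversely, codes of polynomial size achieve the whole region if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. We then show that generalized successive refinability is PSPACE-hard to decide. Progressive encoding never costs more than a factor $e$ over the Heegard-Berger rates, and it is PSPACE-hard to tell a factor of at most $1+\epsilon$ from one of at least $e-\epsilon$. Unless $\mathrm{PSPACE}=\mathrm{AM}$, polynomial-size progressive codes lose a factor $e-\epsilon$ on some sources for which unrestricted progressive codes and polynomial-size non-progressive codes are both nearly optimal.
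\end{abstract}

\section{Introduction}

Successive refinement, studied by Koshelev \cite{Kos}, Equitz and Cover \cite{EC} and Rimoldi \cite{Rim}, concerns descriptions that can be read in stages. Wyner and Ziv \cite{WZ} found the rate needed when the decoder has side information. Heegard and Berger \cite{HB} found the rate of one description that serves any number of decoders with degraded side informations. Steinberg and Merhav \cite{SM} joined the two models for two stages, and Tian and Diggavi \cite{TD} determined the region for every number $N$ of stages.

A single-letter formula is valued for two reasons. One expects to be able to evaluate it, and one expects that codes of moderate complexity will eventually achieve it, as polar codes do for the binary Wyner-Ziv problem \cite{KU}. For many stages neither expectation has been established. The formula of \cite{TD} has $N$ auxiliary random variables whose alphabet bounds grow very rapidly with $N$.

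A related question concerns \emph{generalized successive refinability}, introduced in \cite{TD}. A source has this property if one progressive code attains the Heegard-Berger rate at every stage. The notion separates the cost of progressive encoding from the cost of not knowing the side information. Tian and Diggavi verified it for Gaussian and binary examples. They also observed that their criterion, unlike the classical one, contains no Markov condition. It is natural to ask whether a simpler criterion exists, and how much is lost when the property fails.

In this work we answer these questions in the worst case over finite sources, with one distortion measure per stage and with $N$ and the source alphabet allowed to grow. The region is PSPACE-complete, and even its sum-rate is PSPACE-hard to approximate within any constant factor. This has an operational consequence. An NP-hardness result would say that good codes are hard to find. PSPACE-hardness says that small good decoders do not \emph{exist}, unless $\mathrm{PSPACE}=\mathrm{AM}$, in which case the polynomial hierarchy collapses. Some assumption of this kind is unavoidable, because we also construct small optimal codes from the hypothesis $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

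For progressive encoding there is a sharp threshold. A simple scheme that discards its earlier descriptions loses at most a factor $e$ on every source. We show that it is PSPACE-hard to recognize the sources on which one can do better. Under the same assumption as above, small progressive codes cannot improve on $e$ in general, even on sources that are almost perfectly refinable.

The closest hardness result we know for a single-letter region is that of Leditzky, Alhejji, Levin and Smith \cite{LALS}. They show that the multiple access region is NP-hard to evaluate to inverse polynomial precision. Uncomputability results such as \cite{Wyd} concern networks whose capacity has no computable formula, whereas our problem has one. On rate loss, Lastras and Berger \cite{LB} gave an additive bound for squared error without side information.

Several ingredients come from complexity theory. The layers of a code will play a game against nature \cite{Pap}. We use the arithmetization of Shamir \cite{Sha} and Shen \cite{She}, and proofs of proximity \cite{BGHSV,Din}. Appendix A follows the debates with a random player of Condon, Feigenbaum, Lund and Shor \cite{CFLS}; see also \cite{Dru}. The constant $e$, the doubling scheme and the matching duality argument come from online bidding, as treated by Chrobak, Kenyon, Noga and Young \cite{CKNY}. What is new here is a source for which the rate expression itself supplies the random player, and a recursion that makes the gap arbitrarily large although the encoder can bias that player.

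Section 2 fixes the notation. Section 3 states the results on the region and on codes, and Section 4 treats generalized successive refinability. The hard sources are introduced in Section 5 and the reduction is given in Section 6. Section 7 concludes, and the remaining proofs are in the appendices.

\section{Notation and Problem Statement}

Logarithms are natural and rates are in nats. We write $W^m=(W_1,\dots,W_m)$, and $\one$ for the all-one vector. The indicator of an event $A$ is $1\{A\}$.

\begin{definition}
A \emph{system} consists of a source distribution on a finite set $\cX$, finite channels generating $X\leftrightarrow Y_N\leftrightarrow\dots\leftrightarrow Y_1$, and distortion measures $d_m:\cX\times\hat{\cX}_m\to[0,1]$ with finite $\hat\cX_m$. All of these are listed as tables of rational numbers. The \emph{size} $s$ of the system is the length of this list in bits.
\end{definition}

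\begin{definition}
A \emph{code} of block length $n$ maps $n$ independent source letters to $N$ binary strings. Decoder $m$ sees the first $m$ strings and the $n$ letters of $Y_m$, and outputs $n$ letters of $\hat\cX_m$. The rate $R_m$ is the length of string $m$ in nats divided by $n$. The distortion of decoder $m$ is the expected average of $d_m$. The size of an encoder or decoder is its Boolean circuit size, including inputs and outputs.
\end{definition}

Let $\cR(\mathbf D)$ be the set of non-negative rate vectors achievable at distortions $\mathbf D=(D_1,\dots,D_N)$, with arbitrarily small slack in rates and distortions. Put $S_m=R_1+\dots+R_m$.

By \emph{auxiliaries} we mean finite-valued $W_1,\dots,W_N$ with $W^N\leftrightarrow X\leftrightarrow(Y_1,\dots,Y_N)$, together with maps $f_m$. Their distortions are $\E d_m(X,f_m(W^m,Y_m))$. By Theorem 1 and Remark 1 of \cite{TD}, $\mathbf R\in\cR(\mathbf D)$ if and only if some auxiliaries with distortions at most $\mathbf D$ satisfy
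\begin{equation}\label{eq:region}
S_m\ \ge\ I_m:=\sum_{i=1}^m I(X;W_i|W^{i-1},Y_i),\qquad 1\le m\le N .
\end{equation}
The least rate of a single, non-progressive description that serves the first $m$ decoders is \cite{HB}
\[
H_m:=R_{HB}(D_1,\dots,D_m)=\min I_m ,
\]
where only the first $m$ distortions are constrained.

\begin{definition}
The \emph{price of progressive encoding} $\rho(\mathbf D)$ is the least $\rho\ge1$ such that the rate vector with $S_m=\rho H_m$ for all $m$ lies in $\cR(\mathbf D)$.
\end{definition}

Generalized successive refinability is the statement $\rho(\mathbf D)=1$.

It is \emph{PSPACE-hard to distinguish} two kinds of systems if a polynomial-time map sends true quantified Boolean formulas to the first kind and false ones to the second. Formulas can be padded, so we always assume that they are long enough. The class AM consists of the languages with constant-round public-coin interactive proofs \cite{BM}. The class P/poly consists of those with polynomial-size circuits.

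\section{The Complexity of the Rate-distortion Region}

Our main result is the following.

\begin{theorem}\label{th:gap}
For every integer $L\ge2$, it is PSPACE-hard to distinguish systems with
\[
R_{HB}(0,\dots,0)\le1\qquad\text{from systems with}\qquad R_{HB}(s^{-3},\dots,s^{-3})\ge L .
\]
This holds even when the sizes of the reconstruction alphabets are bounded by a constant that depends only on $L$.
\end{theorem}

The proof occupies Sections 5 and 6. It uses the fact that (\ref{eq:region}) describes a random process $W_1,W_2,\dots$. We make some steps of this process expensive unless they are random, and they become coin tosses. Improving side information makes it expensive to toss a coin ahead of time. The other steps are free choices. A cheap process that meets the distortion constraints is then a winning strategy in an interactive proof.

The lower bound is matched by an algorithm.

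\begin{theorem}\label{th:complete}
The following problem is PSPACE-complete. Given a system, non-negative rational $\mathbf R,\mathbf D$ and a rational $\delta>0$, accept if $\mathbf R\in\cR(\mathbf D)$ and reject if $\mathbf R+\delta\one\notin\cR(\mathbf D+\delta\one)$.
\end{theorem}

The next theorem concerns the codes themselves. In it $\delta$ ranges over $(0,1)$.

\begin{theorem}\label{th:codes}
\begin{enumerate}
\item[(a)] Suppose there are a constant $L$ and a polynomial $p$ with the following property. For every $\delta$, every system with $R_{HB}(\mathbf 0)\le1$ has a code with sum-rate at most $L\,R_{HB}(\mathbf 0)+\delta$, distortions at most $\delta$, and decoders of size at most $p(s/\delta)$. Then $\mathrm{PSPACE}=\mathrm{AM}$. No restriction is placed on the encoder.
\item[(b)] Suppose $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. Then there is a polynomial $p$ such that, for every system, every $\mathbf R\in\cR(\mathbf D)$ and every $\delta$, some code has rates at most $\mathbf R+\delta\one$, distortions at most $\mathbf D+\delta\one$, and encoder and decoders of size at most $p(s/\delta)$.
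\end{enumerate}
\end{theorem}

Theorems \ref{th:complete} and \ref{th:codes} are proved in Appendix B.

\paragraph*{Remark 1} It matters that the side information improves many times. If all the $Y_m$ coincide, then $R_{HB}$ involves one auxiliary variable, which needs at most $|\cX|+N+1$ letters by the support lemma. The problem in Theorem \ref{th:gap} is then in NP. It is also in NP for each fixed $N$, by the tree representation in Appendix B. Our theorems are statements about families of systems, and give no lower bound for one fixed system.

\section{Generalized Successive Refinability}

We start with the exact property. Its hardness needs no side information, and the short proof shows the basic mechanism.

\begin{theorem}\label{th:exact}
It is PSPACE-hard to decide whether a system is generalized successively refinable along $\mathbf D=\mathbf 0$, even if all side informations are constant.
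\end{theorem}

\pf{Theorem \ref{th:exact}}
Take a quantified formula with a matrix in conjunctive normal form (CNF). Add two innermost universal variables $y,y'$, and replace the matrix by the CNF of ``matrix or $y=y'$''. The truth value is unchanged. Call the variables $x_1,\dots,x_l$, in quantifier order.

Let $X=(U,Z_0,Z_1)$ be uniform on $\{1,\dots,l\}\times\{0,1\}^2$, and write $Z=(Z_0,Z_1)$. If $x_i$ is universal, the \emph{assertion} for the literal $x_i=b$ is ``$U\ne i$ or $Z_0=b$''. If $x_i$ is existential, this literal has two assertions, ``$U\ne i$ or $Z_b=c$'' for $c=0,1$. Decoder $i\le l$ outputs an assertion for a literal of $x_i$. There is one further decoder for each clause, and it outputs an assertion for a literal of that clause. The distortion is 1 for a false assertion and 0 otherwise.

At zero distortion,
\begin{equation}\label{eq:warm}
I_m=I(U;W^m)+I(Z;W^m|U)\ge\frac{\min(m,l)}{l}\ln2 .
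\end{equation}
Equality holds exactly when $W^m$ is independent of $U$ and, given $W^m$ and $U=i$, the pair $Z$ is uniform on the asserted half if $i\le m$ and on all four values if $i>m$.

To attain (\ref{eq:warm}) for one given $m$, set all universal variables equal to a single fair bit, set the existential ones to 0, and draw each $c$ at random. Every clause holds, because $y=y'$. Keep the first $\min(m,l)$ assertions, draw $U$ independently, and draw $Z$ uniformly subject to them. Each assertion covers each value of $Z$ with probability $1/2$, so $X$ is uniform. Hence $H_m$ is the right side of (\ref{eq:warm}).

If the formula is true, repeat this construction with all $l$ assertions, using a winning strategy played against independent fair bits. Each assertion now covers each value of $Z$ with probability $1/2$ given the earlier ones. So (\ref{eq:warm}) is tight for all $m$ at once.

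Conversely, suppose that (\ref{eq:warm}) is tight for all $m$. For universal $x_i$, the bit $Z_0$ is uniform given $W^{i-1}$ and $U=i$. So both literals of $x_i$ occur after every history of positive probability. Given $W^N$, the only assertions that are certainly true are the first $l$. So these satisfy every clause. The histories of positive probability therefore contain a winning strategy. \qed

This proof relies on exact equality in the rates. For the quantitative question, there is a bound that holds for every source.

\begin{proposition}\label{pr:e}
For every system and every achievable $\mathbf D$, we have $\rho(\mathbf D)\le e$.
\end{proposition}

\pf{Proposition \ref{pr:e}}
This is randomized doubling \cite{CKNY}. Decoders with $H_m=0$ need no rate. Fix $\theta\in[0,1)$, and let $i(m)$ be the least integer with $H_m\le e^{i(m)+\theta}$. Group the decoders by the value of $i(m)$. At the first stage of each group, send a new optimal non-progressive description that serves the whole group. Then $S_m\le e^{i(m)+\theta}\,e/(e-1)$. For uniform $\theta$, the mean of $e^{i(m)+\theta}$ is $(e-1)H_m$. Time sharing among the finitely many groupings gives $S_m\le eH_m$. \qed

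The scheme makes no use of earlier descriptions. The next theorem shows that it is nevertheless optimal among efficient methods. Here $\rho$ and $H_m$ are taken at $\mathbf D=\mathbf 0$.

\begin{theorem}\label{th:price}
Fix $\epsilon\in(0,1/2)$. It is PSPACE-hard to distinguish systems with $\rho\le1+\epsilon$ from systems with $\rho\ge e-\epsilon$. The systems of the first kind produced by the reduction have two further properties.
\begin{enumerate}
\item[(a)] For some polynomial $p$ and all $\delta\in(0,1)$, they have the following codes, with distortions at most $\delta$ and with encoders and decoders of size at most $p(s/\delta)$: for each $m$, a non-progressive code of rate at most $(1+\epsilon)H_m$ for the first $m$ decoders; and a progressive code with $S_m\le e(1+\epsilon)H_m$ for all $m$.
\item[(b)] Unless $\mathrm{PSPACE}=\mathrm{AM}$, there is no polynomial $p$ such that all of them have, for every $\delta\in(0,1)$, a progressive code with $S_m\le(e-\epsilon)H_m+\delta$ for all $m$, distortions at most $\delta$, and decoders of size at most $p(s/\delta)$.
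\end{enumerate}
\end{theorem}

The proof is in Appendix C. For these sources, the loss is due neither to the progressive requirement alone nor to the limit on complexity alone. It appears when the two are imposed together.

\section{Avoidance Systems}

Fix integers $t\ge1$ and $K\ge2\cdot3^t$, and put
\[
\eta=3^{-t}/2,\qquad\Theta=t^2+1 .
\]
Let $\Omega$ be a finite set of letters. Each letter $x$ has a positive \emph{price} $\omega_m(x)$ at stage $m$. The set $\Omega$ is partitioned into objects of two types.
\begin{itemize}
\item An \emph{item} of price $w$ consists of $K+1$ letters, each with $\omega_m=w$ for all $m$.
\item A \emph{coin letter} of light price $w$ and release stage $\tau\ge2$ is a single letter, with $\omega_m=\Theta w$ for $m<\tau$ and $\omega_m=w$ for $m\ge\tau$.
\end{itemize}
Each stage has a \emph{clause} $C_m\subseteq\Omega$, which is a non-empty union of objects.

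\begin{definition}
The \emph{avoidance system} of these data has $\cX=\Omega\cup\{*\}$ and
\[
P(X=x)=\lambda\omega_1(x)\quad(x\in\Omega),\qquad P(X=*)=\frac K{K+1},\qquad\lambda=\frac1{(K+1)\sum_x\omega_1(x)} .
\]
The side information $Y_m$ is either $X$ or the erasure $?$. The letter $*$ is always erased, and $P(X=x,Y_m=?)=\lambda\omega_m(x)$ for $x\in\Omega$. Decoder $m$ outputs a letter of $C_m\cup\{*\}$. The distortion is 1 if this letter equals $X$, and 0 otherwise.
\end{definition}

We couple the erasures so that a revealed letter stays revealed. The side informations are then degraded.

Given auxiliaries, let $Q$ be the law of $W^N$ given $X=*$, and $P_x$ its law given $X=x$. Let $e_m=f_m(W^m,?)$ and $E_m=\{e_1,\dots,e_m\}$. An object is \emph{bought} by stage $m$ if it meets $E_m$. Zero distortion implies
\begin{equation}\label{eq:zero}
Q(e_m\in C_m)=1\quad\text{for all }m,\qquad P_x(x\in E_N)=0\quad\text{for all }x\in\Omega .
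\end{equation}
So under $Q$ the auxiliaries buy, stage by stage, a set of objects that meets every clause. The next two lemmas relate the rate to these purchases. Both remain valid when only the first $m$ decoders are served.

\begin{lemma}\label{le:lower}
For auxiliaries with zero distortion, $I_m/\lambda$ is at least a sum of non-negative \emph{contributions}, one from each object, with the following properties.
\begin{enumerate}
\item[(a)] An item of price $w$ contributes at least $\frac K{K+1}\,w\,Q(\text{it is bought by stage }m)$.
\item[(b)] Let $x$ be a coin letter of light price $w$ and release stage $\tau$, and let $\tau\le\tau'\le m$. Put $G_x=\{Q(x\notin E_{\tau'}\,|\,W^{\tau-1})<\eta\}$. Then $x$ contributes at least $w\,(t\,Q(G_x)-2)$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{le:lower}}
Put $\bar P_x=(P_x+KQ)/(K+1)$. Let
\[
J_i(x)=D(P_x\|\bar P_x)+K\,D(Q\|\bar P_x),
\]
computed for the laws of $W^i$, with $J_0(x)=0$. This is non-decreasing in $i$.

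Fix $i$ and define a hint $Z$, independent of $W^N$ given $X$. If $X=x\in\Omega$, then $Z=x$. If $X=*$, then $Z=x$ with probability $K\lambda\omega_i(x)/P(X=*)$ for each $x\in\Omega$, and $Z=*$ otherwise. We have
\[
I(X;W_i|W^{i-1},Y_i)=I(X,Z;W_i|W^{i-1},Y_i)\ge I(X;W_i|W^{i-1},Y_i,Z).
\]
The event $\{Y_i=?,Z=x\}$ has probability $(K+1)\lambda\omega_i(x)$. On this event $X$ is $x$ or $*$, with odds $1:K$. Therefore
\[
I_m/\lambda\ \ge\ \sum_{x\in\Omega}\sum_{i\le m}\omega_i(x)\,\bigl(J_i(x)-J_{i-1}(x)\bigr).
\]
The contribution of an object is the part of this sum that belongs to its letters.

Write $J_m(x)=\sum\,[P_x\ln(P_x/\bar P_x)+KQ\ln(Q/\bar P_x)]$, summed over the values of $W^m$. Each bracket is non-negative by the log-sum inequality.

For (a), keep only the values with $x\in E_m$. There $P_x=0$ by (\ref{eq:zero}), so
\[
J_m(x)\ge K\ln(1+1/K)\,Q(x\in E_m)\ge\tfrac K{K+1}\,Q(x\in E_m).
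\]
Now sum over the letters of the item.

For (b), the contribution equals $w\,(t^2J_{\tau-1}(x)+J_m(x))$. Let $\Delta$ be the total variation distance between $P_x$ and $Q$ on $W^{\tau-1}$. Pinsker's inequality gives $J_{\tau-1}(x)\ge\Delta^2/2$. Let $A=G_x\cap\{x\notin E_{\tau'}\}$. Then $Q(A)\le\eta$, so $\bar P_x(A)\le2\eta$. By (\ref{eq:zero}), $P_x(A)=P_x(G_x)\ge Q(G_x)-\Delta$. Keep only the values in $A$ and apply the log-sum inequality:
\[
J_m(x)\ge P_x(A)\ln\frac{P_x(A)}{\bar P_x(A)}+KQ(A)\ln\frac{Q(A)}{\bar P_x(A)} .
\]
The first term is at least $(t+1)P_x(A)-e^t\bar P_x(A)$. The second is at least $K(Q(A)-\bar P_x(A))$, which is at least $-P_x(A)$. Since $2\eta e^t\le1$, we get $J_m(x)\ge tQ(G_x)-t\Delta-1$. Finally, $t^2\Delta^2/2-t\Delta\ge-1/2$. \qed

A \emph{plan} is a random procedure that buys objects stage by stage, so that by stage $m$ it always owns an object contained in $C_m$. We require each coin letter to be of one of two kinds. Either it is never bought, or it is \emph{tossed}: it is bought only at its release stage, with probability $1/2$, independently of all earlier stages.

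\begin{lemma}\label{le:upper}
For every plan there are auxiliaries with zero distortion such that, for all $m$,
\[
I_m/\lambda\ \le\ (1+1/K)\sum_{\rm items}w\Pr(\text{the item is ever bought})+\ln2\sum_{\rm tossed}w .
\]
An item that is bought with probability one, but only after stage $m$, may be omitted from the sum.
\end{lemma}

\pf{Lemma \ref{le:upper}}
When the plan buys an item, select one of its letters uniformly and independently. When it buys a coin letter, select that letter. Let $W_m$ be the first letter of $C_m$ selected so far, and let $Q$ be the law of $W^N$. Let $P_x$ be the law of $W^N$ conditioned on $x$ never being selected. Decoder $m$ outputs $W_m$ if $Y_m=?$, and $*$ otherwise. It never outputs $X$.

Let $K_i(x)=D(P_x\|Q)$, computed for the laws of $W^i$. Using $Q(W_i|W^{i-1})$ as the reference law on the event $Y_i=?$ gives
\[
I(X;W_i|W^{i-1},Y_i)\le\lambda\sum_x\omega_i(x)\,\bigl(K_i(x)-K_{i-1}(x)\bigr).
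\]
We always have $K_i(x)\le-\ln\Pr(x\text{ is never selected})$. Also $K_i(x)=0$ if that event is independent of $W^i$.

For a letter of an item bought with probability $\pi$, the bound is $-\ln(1-\pi/(K+1))\le\pi/K$. For a tossed letter, $K_{\tau-1}=0$ and $K_m\le\ln2$, so only the light price is paid. For an item that may be omitted, $K_m=0$. \qed

Small distortions can be removed at a small cost.

\begin{lemma}\label{le:flag}
For auxiliaries with distortions at most $s^{-3}$, there are auxiliaries with zero distortion whose values $I_m$ are larger by at most $o(1)$. Here $s\to\infty$ with $\Theta$ fixed.
\end{lemma}

\pf{Lemma \ref{le:flag}}
Let $W_0=X$ if $X\in E_N$, and let $W_0$ be blank otherwise. Since $P(Y_m=?|X)\ge1/\Theta$, we have $P(X\in E_N)\le\Theta Ns^{-3}$. As $N,|\cX|\le s$, this gives $N\,H(W_0)=o(1)$. Include $W_0$ in $W_1$. Each term of $I_m$ grows by at most $H(W_0)$. A decoder that learns $X$ from $W_0$ or $Y_m$ outputs a different letter. Otherwise it outputs $e_m$, which is not $X$. \qed

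\section{An Avoidance System for a Quantified Formula}

Lemma \ref{le:lower} gives only weak control over the encoder. At a bounded cost it can bias every coin, delay some of its choices, and buy both alternatives of others. The following lemma, proved in Appendix A, gives a game that tolerates a limited amount of such behavior.

\begin{lemma}\label{le:debate}
For every $\eta\in(0,1/2)$ there are $\gamma\in(0,1)$ and a polynomial-time algorithm with the following properties. From a quantified formula $\varphi$ it produces Boolean variables $1,\dots,V$, positive rational weights $\mu_v$ of sum 1, and a 3-CNF $\Phi$. Each variable is marked \emph{free} or \emph{coin}. The first is free, and there is at least one coin.
\begin{enumerate}
\item[(a)] If $\varphi$ is true, each free variable can be set as a function of the earlier coins so that $\Phi$ holds for all values of the coins.
\item[(b)] Let $\varphi$ be false. Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_V$ be a filtration, and let $B_v\subseteq\{0,1\}$ be $\mathcal G_v$-measurable. Call the coin $v$ \emph{live} if $\Pr(b\notin B_v|\mathcal G_{v-1})\ge\eta$ for $b=0,1$. Outside an event of probability $2^{-|\varphi|}$, the following holds. Suppose at least three quarters of the coins are live. Suppose $F_v\supseteq B_v$ are non-empty subsets of $\{0,1\}$, and every clause of $\Phi$ has a literal ``$v=b$'' with $b\in F_v$. Then
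\[
\sum_{v:\ B_v=\emptyset\ {\rm or}\ |F_v|=2}\mu_v\ \ge\ \gamma .
\]
\end{enumerate}
\end{lemma}

Here $B_v$ stands for the values bought on time, and $F_v$ for those bought eventually. One copy of this game yields only a small gap. To enlarge the gap, we replace the purchase of each literal by a whole copy of the game, and iterate.

\subsection{The construction}

Fix an integer $L$ and put $t=8L$. Take $\gamma$ from Lemma \ref{le:debate} for $\eta=3^{-t}/2$, and let $k=\lceil8L/\gamma\rceil$. Let $K\ge2\cdot3^t$ be any fixed integer.

There are $2V$ \emph{phases}. Phase $2v-1$ belongs to variable $v$, and phase $2v$ is a \emph{pause}. Both have weight $\nu_{2v-1}=\nu_{2v}=\mu_v/2$. We regard $\Phi$ as a formula in the odd phases.

A \emph{node} is a sequence $a=((u_1,b_1),\dots,(u_j,b_j))$ of phases and bits, with $0\le j\le k$. Its \emph{address} is $\alpha=(u_1,\dots,u_j)$, and we put $\nu(\alpha)=\prod_i\nu_{u_i}$. Its children are written $a[u,b]$. Nodes of length $k$ are \emph{leaves}, and addresses of length $k$ are \emph{slots}.

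Each leaf with address $\alpha$ is an item of price $\nu(\alpha)$. Let $n_c$ be the number of coins. For each address $\alpha$ with $|\alpha|<k$, each coin phase $u$ and each bit $b$, there is a coin letter $c(\alpha,u,b)$ of light price $\nu(\alpha)/(2kn_c)$. The item prices sum to $2^k$, and the light prices sum to 1.

We define monotone formulas whose atoms say that an object has been bought. For a leaf $a$, both $\Done(a)$ and $\Up(a,\sigma)$ say that $a$ is bought. For any other node $a$ with address $\alpha$, let $\Lit(a,u,b)$ be $\Done(a[u,b])\wedge c(\alpha,u,b)$ if $u$ is a coin phase, and $\Done(a[u,b])$ otherwise. Put
\[
\Done(a)=\bigwedge_u\bigl(\Lit(a,u,0)\vee\Lit(a,u,1)\bigr)\ \wedge\ \bigwedge_{C\in\Phi}\ \bigvee_{(u,b)\in C}\Lit(a,u,b).
\]
For a slot $\sigma$ that extends $(\alpha,u)$, put
\[
\Up(a,\sigma)=\bigwedge_{u'<u}\bigl(\Lit(a,u',0)\vee\Lit(a,u',1)\bigr)\ \wedge\ \bigl(\Up(a[u,0],\sigma)\vee\Up(a[u,1],\sigma)\bigr).
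\]
Thus $\Up(a,\sigma)$ says that $a$ is up to date at slot $\sigma$.

List the slots in lexicographic order. For each slot $\sigma$, expand $\Up(\text{root},\sigma)$ into CNF and make each of its clauses a stage. Since $k$ is constant, there are polynomially many clauses, each with at most $3^k$ atoms. The letter $c(\alpha,u,b)$ is released at the first stage of the first slot extending $(\alpha,u)$. Its \emph{deadline} is the last stage of the last slot extending $(\alpha,u+1)$.

We call these objects and stages the \emph{game} of $\varphi$. The game may form a block of consecutive stages in a larger avoidance system, with outside items added to its clauses. A sample path is \emph{valid} if, at each stage $m$ of the game, $E_m$ meets the original clause of that stage.

\begin{lemma}\label{le:game}
\begin{enumerate}
\item[(a)] If $\varphi$ is true, the game has a plan that buys items of total price 1.
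\item[(b)] If $\varphi$ is false, then for any auxiliaries with zero distortion, the objects of the game contribute at least $L\,Q(\text{valid})-3$ at its last stage.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{le:game}}
(a) The root is active. At the start of each of its phases $u$, an active node $a$ chooses a bit $b$ and makes $a[u,b]$ active. In a pause, $b=0$. For a free variable it follows Lemma \ref{le:debate}(a). For a coin it draws a new fair bit and buys $c(\alpha,u,b)$. Every active leaf is bought at the start of its slot.

Each address has exactly one active node. So every coin letter is tossed, and the items bought have total price 1. By induction from the leaves, $\Done(a)$ holds for an active node by the end of its last slot. Hence $\Up(\text{root},\sigma)$ holds from the start of slot $\sigma$.

\medskip
(b) We work under $Q$. From now on $\Up(a,\sigma)$ is evaluated at the last stage of slot $\sigma$, and $\Done(a)$ at the last stage of the game.

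\emph{Step 1: the coins.} Define $G_x$ as in Lemma \ref{le:lower}, with $\tau'$ the deadline of $x$. Call an address $\alpha$ \emph{spoiled} if at least a quarter of its coins have a letter $x$ for which $G_x$ occurs. Put
\[
Z=\frac1k\sum_{|\alpha|<k}\nu(\alpha)\,1\{\alpha\text{ is spoiled}\}\in[0,1].
\]
The letters $x$ for which $G_x$ occurs have total light price at least $Z/8$. By Lemma \ref{le:lower}(b), the coin letters contribute at least
\begin{equation}\label{eq:coins}
t\,\E Z/8-2=L\,\E Z-2 .
\end{equation}

\emph{Step 2: one node.} Fix a node $a$ that is not a leaf, with address $\alpha$. Let $B_v$ be the set of $b$ for which $\Lit(a,2v-1,b)$ holds at the end of the pause $(\alpha,2v)$. Let $F_v$ be the corresponding set at the end of the game. Let $\mathcal G_v$ be generated by the auxiliaries up to the end of that pause, and $\mathcal G_0$ by those before the first slot of $\alpha$.

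For a coin, $b\in B_v$ requires $c(\alpha,2v-1,b)$ to be bought by its deadline. So the coin is live unless $G_x$ occurs for one of its letters. Apply Lemma \ref{le:debate}(b) to all the nodes. There are polynomially many, so the union $\mathcal F$ of the exceptional events has probability at most $1/L$.

Let $n_u\in\{0,1,2\}$ be the number of bits $b$ with $\Done(a[u,b])$. Call phase $u$ \emph{idle} if $\Up(a,\sigma)$ fails for every slot extending $(\alpha,u)$. If $B_v=\emptyset$, then the pause $2v$ is idle. If $|F_v|=2$, then $n_{2v-1}=2$. So outside $\mathcal F$,
\begin{equation}\label{eq:node}
\Done(a)\text{ and }\alpha\text{ unspoiled}\quad\Longrightarrow\quad\sum_{u\ {\rm idle\ or}\ n_u=2}\nu_u\ge\gamma/2 .
\end{equation}

\emph{Step 3: the recursion.} Fix a sample path outside $\mathcal F$. For a node $a$ of length $j$ and address $\alpha$, let $\cost(a)$ be the total price of the bought leaves below $a$, divided by $\nu(\alpha)$. Then
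\[
\cost(a)=\sum_u\nu_uc_u,\qquad c_u=\cost(a[u,0])+\cost(a[u,1]).
\]
By induction $\cost(a)\ge1\{\Done(a)\}$, and hence $c_u\ge n_u$. For a slot $\sigma$, put
\[
r_j(\sigma)=\frac12+\frac\gamma2\,\#\{i:\ j\le i<k,\ (\sigma_1,\dots,\sigma_i)\text{ is unspoiled},\ \sigma_{i+1}\text{ is a pause}\}.
\]
Let $\gain(a)$ be the mean of $r_j(\sigma)\,1\{\Up(a,\sigma)\}$, when $\sigma$ extends $\alpha$ by independent phases of law $\nu$. We claim that
\begin{equation}\label{eq:ind}
\cost(a)\ge\gain(a)+\tfrac12\,1\{\Done(a)\}.
\end{equation}

For a leaf this is immediate. For another node, let $g_u$ be the mean of $r_{j+1}(\sigma)\,1\{\Up(a,\sigma)\}$ over the slots extending $(\alpha,u)$. Since $\Up(a,\sigma)$ implies that one of the two children is up to date, $g_u\le\gain(a[u,0])+\gain(a[u,1])$. The induction hypothesis gives
\[
c_u\ge g_u+n_u/2 .
\]
Let $\pi\le1/2$ be the total weight of the pauses that are not idle. By the definition of $r_j$,
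\[
\gain(a)\le\sum_u\nu_ug_u+\frac\gamma2\,\pi\,1\{\alpha\text{ unspoiled}\}.
\]

Suppose $\Done(a)$ fails. If the pause $2v$ is not idle, then $n_{2v-1}\ge1$. So $\cost(a)\ge\sum_u\nu_ug_u+\pi/2\ge\gain(a)$.

Suppose $\Done(a)$ holds. Then $c_u\ge g_u+1/2$ for all $u$. Moreover $c_u\ge g_u+1$ if $n_u=2$. The same is true if $u$ is idle, because then $g_u=0$ and $c_u\ge1$. By (\ref{eq:node}),
\[
\cost(a)\ge\sum_u\nu_ug_u+\frac12+\frac\gamma4\,1\{\alpha\text{ unspoiled}\}\ge\gain(a)+\frac12 .
\]
This proves (\ref{eq:ind}).

\emph{Step 4: the total.} On a valid path the root is up to date at every slot. So $\gain(\text{root})=\frac12+\frac{\gamma k}4(1-Z)\ge2L(1-Z)$. By (\ref{eq:ind}) and Lemma \ref{le:lower}(a), the items contribute at least $L\,\E[(1-Z)1\{\text{valid, not }\mathcal F\}]$. Adding (\ref{eq:coins}) gives at least $L\,Q(\text{valid})-L\,Q(\mathcal F)-2$, and $L\,Q(\mathcal F)\le1$. \qed

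\subsection{The reduction}

\pf{Theorem \ref{th:gap}}
Take the avoidance system of the game alone, built with $4L+4$ in place of $L$. The constant
\[
\lambda=\frac1{(K+1)\bigl((K+1)2^k+\Theta\bigr)}
\]
does not depend on $\varphi$.

If $\varphi$ is true, Lemmas \ref{le:upper} and \ref{le:game}(a) give $R_{HB}(\mathbf 0)\le\lambda(1+1/K+\ln2)\le2\lambda$.

If $\varphi$ is false, then $Q(\text{valid})=1$ at zero distortion, by (\ref{eq:zero}). Lemmas \ref{le:flag} and \ref{le:game}(b) give $R_{HB}(s^{-3}\one)\ge(4L+1)\lambda-o(1)\ge4L\lambda$.

Now treat $r=\lfloor1/(2\lambda)\rfloor$ consecutive letters as one letter, with averaged distortion. By the operational definition, this multiplies $R_{HB}$ by $r$, and $1/(4\lambda)\le r\le1/(2\lambda)$. The size increases, but only polynomially. The reconstruction alphabets have at most $(3^k(K+1)+1)^r$ letters. \qed

\section{Conclusion}

With a growing source alphabet, a growing number of stages and stage-dependent distortion measures, the single-letter region for degraded side informations is PSPACE-complete. Its sum-rate is PSPACE-hard to approximate within any constant factor. Unless $\mathrm{PSPACE}=\mathrm{AM}$, polynomial-size decoders cannot guarantee any such factor either. Generalized successive refinability is PSPACE-hard to decide, and $e$ is the threshold for approximating the price of progressive encoding. We do not know whether these results hold when all stages use the Hamming distortion. We also do not know how quickly the factor $L$ in Theorem \ref{th:gap} may grow with the size of the system.

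\appendix

\section{Proof of Lemma \ref{le:debate}}

We use three published results.
\begin{enumerate}
\item \emph{Arithmetization} \cite{Sha,She}. From $\varphi$ one obtains multivariate polynomials $g_0,\dots,g_q$ over any field, of total degree at most $d$, with $q$ and $d$ polynomial in $|\varphi|$. The polynomial $g_0$ can be evaluated in polynomial time. The value $g_j(z)$ is computed in polynomial time from $z$ and the values of $g_{j-1}$ at two \emph{query points} computed from $z$. The polynomial $g_q$ is the constant 1 if $\varphi$ is true, and 0 otherwise.
\item \emph{Good codes} \cite{Jus}. There are polynomial-time constructible binary linear codes of constant rate and relative distance at least some $\theta_0>0$.
\item \emph{Proofs of proximity} \cite{BGHSV,Din}. For every $\theta>0$ there are $\kappa>0$ and a polynomial-time map from a circuit with input $z$ to a 3-CNF in $z$ and additional variables. Every accepted $z$ extends to a satisfying assignment. If an assignment violates less than a fraction $\kappa$ of the clauses, then its $z$ is within relative distance $\theta$ of an accepted input.
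\end{enumerate}
Take $\theta=\min(\theta_0/100,\eta/256)$ and $\gamma=\min(\kappa/6,\theta/2)$. Put $T=8q$. Let $\ell$ be the least number of the form $2\cdot3^i$ with
\begin{equation}\label{eq:ell}
2dT^2e^{-\eta\ell/8}\le2^{-|\varphi|}.
\end{equation}
We use the field with $2^\ell$ elements, defined by $x^\ell+x^{\ell/2}+1$.

\medskip\noindent{\em The protocol.}
It keeps a list of claims ``$g_j(z)=y$'', where $j$ is the \emph{level} of the claim. The list starts with $g_q(0)=1$. There are $T$ rounds.

In each round, and for each level $j\ge1$ that has claims, let $\Gamma_j$ be the interpolating curve through the query points of all these claims. There are at most $2T$ such points, so $\Gamma_j$ has degree less than $2T$. The prover sends a polynomial $h_j$ of degree at most $2dT$, meant to be $g_{j-1}\circ\Gamma_j$. The verifier checks that its values yield all the claims of level $j$. Then a field element $\xi$ is drawn, and the claims $g_{j-1}(\Gamma_j(\xi))=h_j(\xi)$ are added. No claim is ever removed. At the end the verifier checks all claims of level 0. If $\varphi$ is true, the honest prover always passes.

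Let $\varphi$ be false. Consider a history that ends with the prover's message in some round and has passed the checks so far. Let $j$ be the lowest level of a false claim. If $j\ge1$, then $h_j\ne g_{j-1}\circ\Gamma_j$. Define the \emph{bad set} of the history as the set of $\xi$ at which these two polynomials agree. It has at most $2dT$ elements. For any other string, let the bad set be empty.

If $\xi$ is outside the bad set, the lowest false level drops. It never rises, and in an accepted transcript it never reaches 0. So in an accepted transcript, $\xi$ is outside the bad set in fewer than $q=T/8$ rounds.

\medskip\noindent{\em The formula.}
Round $i$ has $\Lambda$ free variables, followed by $\ell$ coins that form $\xi$. The free variables are meant to hold the encoding, under the good code, of the entire history through the prover's message in round $i$. We pad the histories to a common length, and make $\Lambda$ a multiple of $\ell$ by repeating code bits.

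Form a string $z$ by listing these variables, with each coin repeated $\Lambda/\ell$ times. Each round then occupies $2\Lambda$ positions. A circuit checks that the repeated bits agree, that the codewords encode the histories of one transcript with these coins, and that the verifier accepts this transcript.

Let $\Phi$ be the 3-CNF of this circuit, with the copies of each coin identified. Its additional variables are free and come last. Let $\mu_v$ be the average of two fractions: that of the positions of $z$ occupied by $v$, and that of the places in clauses occupied by $v$. Delete unused variables. Part (a) is now clear.

\medskip\noindent{\em Proof of (b).}
Set $z_v=\min B_v$, with $z_v=0$ if $B_v$ is empty. In each round, decode the free block of $z$ to a nearest codeword, and take the bad set of the resulting history. This set is determined before the coins of the round.

For $\xi$ in this set, call a coin $v$ of the round a \emph{miss} if $\xi_v\notin B_v$. A live coin is a miss with conditional probability at least $\eta$. Hence
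\[
\E\bigl[\,2^{-\#\text{misses}}\,(1-\eta/2)^{-\#\text{live coins}}\,\bigr]\le1 .
\]
By Markov's inequality, the probability of at least $\ell/2$ live coins and at most $32\theta\ell$ misses is at most $e^{32\theta\ell-\eta\ell/4}\le e^{-\eta\ell/8}$. The exceptional event is that this happens for some round and some $\xi$ in its bad set. By (\ref{eq:ell}), its probability is at most $2^{-|\varphi|}$.

Suppose now that the hypotheses of (b) hold, but that the set $\mathcal V$ of variables with $B_v=\emptyset$ or $|F_v|=2$ has weight less than $\gamma$. Outside $\mathcal V$ we have $B_v=F_v=\{z_v\}$. So the assignment $(z_v)$ satisfies every clause that avoids $\mathcal V$, and violates less than a fraction $6\gamma\le\kappa$ of the clauses. Thus the string $z$ is within relative distance $\theta$ of an accepted string $z^*$.

Call a position \emph{faulty} if its variable is in $\mathcal V$, or if $z$ and $z^*$ differ there. Less than a fraction $2\theta$ of the positions are faulty. We count three kinds of rounds.
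\begin{itemize}
\item Fewer than $T/8$ rounds have more than $32\theta\Lambda$ faulty positions.
\item At most $T/2$ rounds have fewer than $\ell/2$ live coins.
\item In fewer than $T/8$ rounds, the field element of $z^*$ is outside the bad set of its history.
\end{itemize}
Choose a round of none of these kinds. Since $32\theta<\theta_0/2$, its free block decodes to the history in $z^*$. So the field element $\xi$ of $z^*$ lies in the bad set chosen above. Each miss for this $\xi$ accounts for $\Lambda/\ell$ faulty positions, so there are at most $32\theta\ell$ misses. Hence the exceptional event occurs. \qed

\section{Proof of Theorems \ref{th:complete} and \ref{th:codes}}

\pf{Theorem \ref{th:complete}}
Hardness follows from Theorem \ref{th:gap} with $L=3$, $\mathbf R=(1,0,\dots,0)$, $\mathbf D=\mathbf 0$ and $\delta=s^{-3}$.

For the algorithm, associate with any auxiliaries the point of $\mathbb R^{2N}$ formed by $I_1,\dots,I_N$ and the $N$ optimal distortions. Let $\mathcal K$ be the set of points that dominate such a point. It is convex by time sharing. By (\ref{eq:region}), $\mathbf R\in\cR(\mathbf D)$ if and only if $(\mathbf S,\mathbf D)\in\mathcal K$. For a probability vector $y\in\mathbb R^{2N}$, let $v(y)=\inf_{p\in\mathcal K}y\cdot p$.

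We have $I(X;W_i|W^{i-1},Y_i)=H(X|W^{i-1},Y_i)-H(X|W^i,Y_i)$. So $y\cdot p$ is a constant plus $\sum_m\E\,c_m(P_{X|W^m})$, where each $c_m$ is an explicit continuous function of the posterior. View the values of $W^m$ as the nodes of a tree of depth $N$. At each node, Carath\'eodory's theorem lets us keep only $|\cX|+1$ children, with their subtrees. We reweight them so as to preserve the posterior at the node and the value below it.

Next round each kernel $P(w_m|x,w^{m-1})$ to $b$ bits. The joint law changes by at most $N(|\cX|+1)2^{-b}$ in total variation. The modulus of continuity of a conditional entropy of $X$ depends only on $|\cX|$. So polynomial $b$ gives any required exponentially small error.

The best rounded tree is found by a recursion of depth $N$. A call receives the vector $(P(X=x,W^m=w^m))_x$, tries every rounded kernel, and adds up the values returned for the children. Logarithms are computed to polynomially many bits. This uses polynomial space. It approximates $v(y)$, and can also return any requested kernel of a nearly optimal tree $\mathcal T(y)$.

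If $(\mathbf S,\mathbf D)\in\mathcal K$, then $v(y)\le y\cdot(\mathbf S,\mathbf D)$ for all $y$. If $\mathbf R+\delta\one\notin\cR(\mathbf D+\delta\one)$, then $(\mathbf S,\mathbf D)+\delta\one\notin\mathcal K$. In that case separation gives a $y$ with $v(y)\ge y\cdot(\mathbf S,\mathbf D)+\delta$. A search over an exponentially fine grid of vectors $y$ distinguishes the two cases in polynomial space. \qed

\pf{Theorem \ref{th:codes}(a)}
We may take $L$ to be a positive integer. Given $\varphi$, build the system of Theorem \ref{th:gap} for the factor $L+2$, and put $\delta_0=s^{-3}$. Consider the following protocol.
\begin{enumerate}
\item Merlin sends a block length, $N$ message lengths and $N$ decoder circuits, all of polynomial size. Arthur checks that the sum-rate is at most $L+1$.
\item Arthur draws a source block and sends it.
\item Merlin returns the $N$ messages.
\item Arthur draws the side informations and a uniform index $m$. He rejects with probability equal to the empirical distortion of decoder $m$.
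\end{enumerate}
Sampling errors can be made exponentially small.

If $\varphi$ is true, Merlin uses the assumed code with $\delta=\delta_0/(2N)$. He is rejected with probability at most $\delta_0/(2N)$.

If $\varphi$ is false, Merlin's best replies in step 3 define an encoder. The sum-rate is below $R_{HB}(\delta_0\one)$, so some decoder has distortion above $\delta_0$. He is rejected with probability more than $\delta_0/N$.

The gap is inverse polynomial, and parallel repetition amplifies it. The protocol has a constant number of rounds and public coins. So $\mathrm{PSPACE}\subseteq\mathrm{AM}$ \cite{BM}, and the reverse inclusion always holds. \qed

\pf{Theorem \ref{th:codes}(b)}
It is enough to achieve slack $O(N\delta)$. For every $y$, the tree $\mathcal T(y')$ of a nearby grid point $y'$ has $y\cdot p\le y\cdot(\mathbf S,\mathbf D)+\delta/2$. By the minimax theorem and Carath\'eodory's theorem, a mixture of at most $2N+1$ such trees has its point below $(\mathbf S,\mathbf D)+\delta\one$. The mixture weights can be taken to have polynomially many bits. Put the mixture index into $W_1$. We now have auxiliaries with alphabets of polynomial size, whose kernels can be computed in polynomial space from polynomially many bits of advice.

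We use the binning scheme of \cite{YAG}, with pairwise independent hash functions. Take $n$ independent copies of all the variables, and denote the blocks by bold letters. For each $m$, draw two hash functions $g_m$ and $g_m'$ of $\mathbf W_m$. Their output lengths, rounded to whole bits, are
\[
n\,[H(W_m|W^{m-1},X)-\delta]^+\qquad\text{and}\qquad n\,[I(X;W_m|W^{m-1},Y_m)+3\delta].
\]
By the leftover hash lemma \cite{HILL}, $g_m(\mathbf W_m)$ is close in total variation to a uniform string that is independent of $\mathbf X$, $\mathbf W^{m-1}$ and the hash functions.

The two lengths add up to at least $n[H(W_m|W^{m-1},Y_m)+\delta]$. By degradedness, this conditional entropy does not increase if $Y_m$ is replaced by $Y_{m'}$ with $m'\ge m$. So decoder $m'$ can recover $\mathbf W_m$ with high probability from both hash values, $\mathbf W^{m-1}$ and $\mathbf Y_{m'}$. It searches for a conditionally typical block with these hash values.

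Replace each $g_m(\mathbf W_m)$ by a shared uniform string. The encoder draws $\mathbf W_m$ from its conditional law given this string, $\mathbf X$ and $\mathbf W^{m-1}$, and sends $g_m'(\mathbf W_m)$. The joint law changes by at most the sum of the $N$ total variation errors.

All typicality estimates here follow from Chebyshev's inequality. The variances are bounded by a polynomial in $s$, because the alphabets have polynomial size. So for some $n$ polynomial in $s/\delta$, with probability at least $1-\delta$, all decoders succeed and all empirical distortions are at most $D_m+2\delta$. The encoder's draws need only polynomially many random bits, up to negligible error. By averaging, fix these bits, the hash functions and the shared strings.

The resulting code has distortions at most $D_m+3\delta$ and cumulative rates at most $S_m+O(N\delta)$. Moving bits to earlier stages gives rates at most $R_m+O(N\delta)$. The encoder and decoders perform only sums and searches over strings of polynomial length. They therefore run in polynomial space with polynomial advice. By the hypothesis, they have circuits of polynomial size. \qed

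\section{Proof of Theorem \ref{th:price}}

We choose constants in the following order: a rational $r>1$ close to 1, a large integer $M$, a small rational $\beta>0$, a large $L$, and a large $K$. They depend only on $\epsilon$. Put $h_0=0$ and $h_j=r^j$ for $1\le j\le M$.

For each $j\le M$ there are an item $\mathsf A_j$ of price $h_j$ and an item $\mathsf B_j$ of price $h_j-h_{j-1}$. The stages form $M$ \emph{epochs}. Epoch $j$ opens with the clause $\mathsf B_j\cup\mathsf A_j\cup\dots\cup\mathsf A_M$. It continues with a new copy of the game of $\varphi$, with all prices multiplied by $\beta$ and with $\mathsf A_j,\dots,\mathsf A_M$ added to every clause. The constant $\lambda$ again does not depend on $\varphi$.

\medskip\noindent{\em The non-progressive rates.}
Let $m$ be in epoch $j$. Buying $\mathsf A_j$ serves the first $m$ decoders. Conversely, consider any set of items that meets the opening clauses of epochs $1,\dots,j$. Let $\mathsf A_i$ be its item of type $\mathsf A$ with the largest index, with $i=0$ if there is none. If $i<j$, the set contains $\mathsf B_{i+1},\dots,\mathsf B_j$. In either case its price is at least $h_j$. Lemmas \ref{le:lower} and \ref{le:upper} give
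\begin{equation}\label{eq:H}
\frac{\lambda h_j}{1+1/K}\ \le\ H_m\ \le\ \bar H_m:=\lambda h_j(1+1/K).
\end{equation}

\medskip\noindent{\em True formulas.}
Buy $\mathsf B_j$ at the start of epoch $j$, and play every game as in Lemma \ref{le:game}(a). By Lemma \ref{le:upper}, $I_m\le\lambda[(1+1/K)h_j+2\beta M]$ in epoch $j$. With (\ref{eq:H}), this gives
\[
\rho\le(1+1/K)(1+1/K+2\beta M)\le1+\epsilon .
\]

\medskip\noindent{\em False formulas.}
Suppose that auxiliaries with zero distortion satisfy $I_m\le\rho'\bar H_m$ for all $m$, where $\rho'\le e$. We show that $\rho'>e-\epsilon/2$. By (\ref{eq:H}), this implies $\rho\ge e-\epsilon$.

Let $s_i$ be the epoch in which $\mathsf A_i$ is first bought, with $s_i=\infty$ if it is never bought. A finite $s_i$ is at most $i$. Call epoch $j$ \emph{covered} if $s_i\le j\le i$ for some $i$.

If epoch $j$ is not covered, its game is played validly. Lemma \ref{le:game}(b), applied at the end of the epoch, gives
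\[
\beta\,\bigl(L\,Q(j\text{ is not covered})-3\bigr)\le e(1+1/K)h_j\le4h_M .
\]
So each epoch is covered with probability at least $1-\zeta$, where $\zeta=(3+4h_M/\beta)/L$. At the same stage, Lemma \ref{le:lower}(a) gives
\begin{equation}\label{eq:bid}
\sum_ih_i\,Q(s_i\le j)\le\rho'(1+1/K)^2h_j .
\end{equation}

For $x\ge0$ we have $x\le r^x/(e\ln r)$. So the number of covered epochs is at most
\[
\sum_{i:\,s_i<\infty}(i-s_i+1)\ \le\ \frac r{e\ln r}\sum_{i:\,s_i<\infty}h_ir^{-s_i}\ =\ \frac r{e\ln r}\sum_{j=1}^M\pi_j\sum_ih_i\,1\{s_i\le j\},
\]
where $\pi_j=r^{-j}-r^{-j-1}$ for $j<M$ and $\pi_M=r^{-M}$. Note that $r\sum_j\pi_jh_j=M(r-1)+1$. Taking expectations and using (\ref{eq:bid}), we obtain
\[
\rho'\ \ge\ e\cdot\frac{M\ln r}{M(r-1)+1}\cdot\frac{1-\zeta}{(1+1/K)^2}.
\]
Our choice of constants makes this larger than $e-\epsilon/2$.

\medskip\noindent{\em Part (a).}
Let $m$ be in epoch $j$. Draw a codebook of rate $(1+\epsilon/2)\bar H_m$, with independent uniform letters from $\mathsf A_j$. The encoder sends the index of a codeword that differs from the source block in every position. Each of the first $m$ decoders outputs this codeword.

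Except with probability $e^{-\Omega(n)}$, at most $n(1+\epsilon/4)(K+1)\lambda h_j$ source letters lie in $\mathsf A_j$. A random codeword avoids all of them with probability at least $e^{-n(1+\epsilon/4)\bar H_m}$. So some codebook has error probability $e^{-\Omega(n)}$, with constants that depend only on $\epsilon$.

Take $n=O(1+\ln(1/\delta))$. Exhaustive search and table lookup then have size polynomial in $s/\delta$. By (\ref{eq:H}), the rate is strictly below $(1+\epsilon)H_m$ when $K$ is large. Applying the scheme of Proposition \ref{pr:e} to these $M$ codes, with fixed rational time-sharing weights, gives the progressive code.

\medskip\noindent{\em Part (b).}
Suppose such codes exist. Use the protocol in the proof of Theorem \ref{th:codes}(a), but let Arthur check that $S_m\le(e-3\epsilon/4)\bar H_m$ for all $m$.

For true $\varphi$, the assumed code with $\delta=s^{-3}/(2N)$ passes this check, because $\bar H_m\ge\lambda$ and $\lambda$ is constant.

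For false $\varphi$, suppose that a code passes the check and has all distortions at most $s^{-3}$. By (\ref{eq:region}) and Lemma \ref{le:flag}, there are then auxiliaries with zero distortion and $I_m\le(e-\epsilon/2)\bar H_m$ for all $m$. We have shown that this is impossible. So some distortion exceeds $s^{-3}$, and the protocol has the same gap as before. Hence $\mathrm{PSPACE}=\mathrm{AM}$. \qed

\end{document}
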